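# Pooling in the Conditional LATE Model: An Acyclicity Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the separability of the conditional LATE model justifies an instrument that is itself separable, such as a judge leniency score shared by all covariate cells. With finitely many instrument and covariate values, we consider every way of constructing such an instrument continuously from the propensity score. We require a nonzero first stage and nonnegative weights on treatment effects whenever some cell has compliers. This can be achieved if and only if the joint support of the instrument and the covariates avoids two patterns, which we call handovers and rotations. When it does, suitably weighted two-stage least squares without interactions suffices. For bounded scores learned from $n$ decisions per judge and cell, with first stage bounded away from zero, the smallest worst-case negative weight is zero on these supports and of order $n^{-1/2}$ on all others. The characterization extends to ordered treatments.

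**JEL Classification:** C21, C26

**Keywords:** Latent index representation, Separability, Judge designs, Negative weights, Acyclic hypergraphs.

## 1 Introduction

Instruments are often valid only within covariate cells that are too small to analyze separately. Vytlacil (2002) shows that, in each cell, the assumptions of Imbens and Angrist (1994) amount to a threshold-crossing model. Chen and Xie (2020) show that if monotonicity has the same direction in all cells, then the instrument enters that model through one index $m(Z)$ that does not involve the covariates. In a judge design, this conditional LATE (CLATE) model says that one ranking of the judges applies to every court and year.

Empirical work imposes a similar restriction on the first stage. Researchers estimate one score per judge, by a fixed effects regression or a binary choice model, and use it in every cell (see Goldsmith-Pinkham, Hull and Kolesár, 2026). The separability result seems to support this practice, since the true selection equation has the same form. We ask whether it does. Can the cells be pooled into one score so that the resulting estimand is a convex average of treatment effects in every CLATE model?

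The answer depends only on which judges sit in which cells. Suppose the instrument must depend continuously on the propensity score and be relevant whenever some cell has compliers. We show that convex pooling is then possible exactly when the support contains no *handover* and no *rotation*. In a handover, one judge arrives before another leaves, while a third serves throughout. In a rotation, judges are paired around a ring of cells. A single occurrence of either pattern defeats every continuous construction, whatever its positive observation weights and strictly increasing link function. Without them, weighted two-stage least squares (2SLS) succeeds, with weights computed from the design alone.

Earlier work studies the weights of a given estimator. Angrist and Imbens (1995) obtain convex weights from a fully interacted first stage. Słoczyński (2021) shows, for a binary instrument, that omitting the interactions gives negative weights when the direction of monotonicity varies. Closest to our question, Blandhol et al. (2022) call a first stage monotonicity-correct if it orders the instrument values properly in each cell. They point out that, for a multivalued instrument, omitted interactions can destroy this property even under a common ordering. Chow and Kasahara (2026) give sign conditions for a given GMM weighting matrix, and Yu (2026) does so for a given learned instrument. We instead determine when *any* separable construction works. To our knowledge, this question has not been posed before.

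Section 2 states and proves the characterization. Section 3 draws implications for the role of separability, for the recovery of $m$, and for scores learned from finite samples. Section 4 treats ordered treatment levels, and Section 5 concludes.

## 2 Characterization Results

Let $Z$ and $X$ have finite supports $\mathcal Z$ and $\mathcal X$. We call their elements *judges* and *cells*. The *design* $p(z,x)=P(Z=z,X=x)$ is held fixed, and $p(z\mid x)$ denotes the conditional probability. The *panel* of cell $x$ is $\mathcal Z_x=\{z:p(z,x)>0\}$. The *support graph* $G$ joins $z$ to $x$ when $z\in\mathcal Z_x$. Functions of $(z,x)$ are defined on its edges.

The potential treatments $D_z$, $z\in\mathcal Z$, are binary, and the potential outcomes $Y_0,Y_1$ are integrable. We observe $D=D_Z$ and $Y=Y_D$. The propensity score is $\pi(z,x)=P(D=1\mid Z=z,X=x)$.

**Assumption 1** (Conditional Independence). $(\{D_z\},Y_0,Y_1)\perp Z\mid X$.

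**Assumption 2** (Global Monotonicity). For any $z,z'$, either $D_z\ge D_{z'}$ almost surely or $D_z\le D_{z'}$ almost surely.

**Assumption 3** (Relevance). $0<\pi<1$, and $\pi(\cdot,x)$ is nonconstant on $\mathcal Z_x$ for at least one $x$.

A *model* is a distribution satisfying these assumptions, and $\Pi$ is the set of propensity scores that models generate. By Theorem 1 of Chen and Xie (2020), the first two assumptions are equivalent to

$$D_z=\mathbf 1\{m(z)\ge U\},\qquad (Y_0,Y_1,U)\perp Z\mid X,\tag{1}$$

where the distribution of $U$ may depend on $X$. They assume compliers in every cell, but (1) does not need this. One can take $m(z)=E[D_z]$ and $U=\min\{m(z):D_z=1\}$, with $U=2$ for never-takers.

A *rule* assigns to each $\pi\in\Pi$ an instrument $\psi^\pi(z,x)$ with $E[\psi^\pi(Z,X)\mid X]=0$. By Assumption 1, its estimand is

$$\frac{E[\psi^\pi Y]}{E[\psi^\pi D]}=\frac{E[\omega\,(Y_1-Y_0)]}{E[\omega]},\qquad \omega=\sum_{z\in\mathcal Z_X}p(z\mid X)\,\psi^\pi(z,X)\,D_z .\tag{2}$$

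**Definition 1.** A rule is

- *continuous* if $\pi\mapsto\psi^\pi$ is continuous on $\Pi$;
- *separable* if for each $\pi$ there are functions $\alpha$ and $\gamma$ such that $\psi^\pi(z,x)$ and $\alpha(z)-\gamma(x)$ have the same sign (positive, zero or negative) on every edge;
- *convex* if in every model $E[\omega]\ne0$ and $\omega/E[\omega]\ge0$ almost surely.

Separability asks only that a judge be classified as lenient or strict by comparing a covariate-free score with a cell threshold. It covers all instruments of the form

$$\psi(z,x)=\lambda(z,x)\{F_x(\alpha(z))-\bar F_x\},$$

where $\lambda>0$, each $F_x$ is continuous and strictly increasing, and $\bar F_x$ is the $\lambda$-weighted cell mean. All of $\lambda$, $F_x$ and $\alpha$ may depend on $\pi$. Examples are 2SLS and GMM with judge dummies, residualized leniency measures, and probit or logit fitted values with judge and cell effects, each used with cell dummies as controls. The agreement of zeros in the definition expresses pooling. A rule that distinguishes two judges cannot switch itself off in a cell where both sit.

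The sign condition on $\omega$ is the average monotonicity of Frandsen, Lefgren and Leslie (2023), applied to the constructed instrument. If it fails, nonnegative treatment effects can produce a negative estimand.

**Definition 2.** A *handover* consists of three judges $a,b,c$ and three cells whose panels, restricted to these judges, are

$$\{a,c\},\quad\{a,b,c\},\quad\{b,c\}.$$

A *rotation* consists of $k\ge3$ judges and $k$ cells whose panels, restricted to these judges, are

$$\{z_1,z_2\},\quad\{z_2,z_3\},\quad\dots,\quad\{z_k,z_1\}.$$

The support is *$\gamma$-acyclic* if it contains neither.

The name comes from database theory (Fagin, 1983). The condition holds, for example, when any two panels are nested or disjoint. Theorem 1 is our main result.

**Theorem 1** (Convex Pooling in the CLATE Model). *For any finite design, the following are equivalent.*

*(i) Some rule is continuous, separable and convex.*

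*(ii) There are observation weights $\lambda(z,x)>0$, depending only on the design, such that weighted 2SLS with judge dummies as instruments and cell dummies as controls is convex.*

*(iii) The support is $\gamma$-acyclic.*

Any two of the three properties in (i) are compatible on every support. The fully interacted instrument $\pi-E[\pi\mid X]$ is continuous and convex. Ordinary 2SLS is continuous and separable. The centered rank of the judge, in any ordering compatible with $\pi$, is separable and convex.

The requirement $E[\omega]\neq0$ also matters. If one cell $x^*$ contains all judges, the score $\pi(\cdot,x^*)$ in Corollary 1 of Chen and Xie (2020) never gives negative weights. However, it learns nothing from the other cells, and its first stage vanishes when $x^*$ has no compliers.

For an example, take a handover whose seven judge–cell pairs are equally likely, with $m(a)>m(c)>m(b)$. Let the propensity gap be $d_1$ in the first cell and $d_3$ in the third, with no compliers in the second. Least squares gives

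$$\alpha(a)-\alpha(c)=\frac{7d_1-2d_3}{15},\qquad \alpha(c)-\alpha(b)=\frac{7d_3-2d_1}{15}.$$

With $d_1=0.1$ and $d_3=0.7$, the 2SLS estimand is $(47\tau_3-\tau_1)/46$, where $\tau_x$ is the complier effect in cell $x$.

The reason no other rule succeeds is as follows. Suppose only the first cell has compliers. Judge $b$ could then be the most lenient or the strictest, so a continuous convex rule must place $b$ at the threshold in both later cells. The third cell then ties $c$ to $b$, and the second ties $a$ to both. This erases the only difference present in the data. Larger panels need a topological argument, in the spirit of Chichilnisky's (1980) theorem on continuous preference aggregation.

**Proof of Theorem 1.** Weighted 2SLS is separable and linear in $\pi$, so (ii) implies (i).

***(i) implies (iii).*** Suppose the rule has the three properties and the support is not $\gamma$-acyclic. The sign of $E[\psi^\pi D]$ is locally constant in $\pi$. Multiplying the rule by this sign, we may assume $E[\omega]>0$ and $\omega\ge0$ in every model.

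There are a cell $y$, a judge $a\in\mathcal Z_y$ and cells $x_1,\dots,x_r$ such that

$$\begin{gathered}x_i\text{ and }x_{i+1}\text{ share a judge outside }\mathcal Z_y\text{ for each }i<r,\\ a\in\mathcal Z_{x_1},\qquad a\notin\mathcal Z_{x_r},\qquad \mathcal Z_{x_r}\cap\mathcal Z_y\ne\emptyset.\end{gathered}\tag{3}$$

To see this, let $y$ be the first cell of either list in Definition 2 and let $x_1,\dots,x_r$ be the others in order. For a rotation, take $a=z_2$.

*Step 1: Judges absent from $y$.* For $v:\mathcal Z_y\to[-\frac14,\frac14]$ nonconstant, let $\pi^v$ equal $\frac12+v$ in cell $y$ and $\frac12$ in all other cells. It is generated by (1) with $m=v$ on $\mathcal Z_y$ and $m$ taking arbitrary values in $[-1,1]$ elsewhere. In cell $y$, take $U$ uniform on $[-\frac12,\frac12]$. Let each other cell consist of always-takers and never-takers in equal shares. Write $\psi^v$ for the instrument at $\pi^v$. We claim that

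$$\psi^v(b,x)=0\quad\text{on every edge with }b\notin\mathcal Z_y.\tag{4}$$

Fix such an edge, and set $m=0$ at the other judges outside $\mathcal Z_y$. Consider two perturbations.

- Set $m(b)=1$, and move a share $\varepsilon$ of cell $x$ from the never-takers to $U=1$. These individuals are treated by $b$ alone, so their weight is $p(b\mid x)\psi(b,x)$.
- Set $m(b)=-1$, and move a share $\varepsilon$ of cell $x$ from the always-takers to $U=-\frac12$. These individuals are treated by everyone except $b$, so their weight is $-p(b\mid x)\psi(b,x)$.

Each perturbation is a model whose propensity score differs from $\pi^v$ only at $(b,x)$, by $\pm\varepsilon$. In each, the stated weight is nonnegative. Letting $\varepsilon\to0$ gives (4) by continuity.

*Step 2: A continuous score.* Give functions on $\mathcal Z_y$ the inner product $\langle u,v\rangle=\sum_zp(z,y)u(z)v(z)$. Let $V$ be the orthogonal complement of the constants. Let $\Sigma$ be a sphere in $V$ centered at zero, small enough that $|v|\le\frac14$ on it. For $v\in\Sigma$,

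$$\langle\psi^v(\cdot,y),v\rangle=E[\psi^vD]>0.\tag{5}$$

Choose $\eta^v(z,x)=\alpha^v(z)-\gamma^v(x)$ with the signs of $\psi^v$. By (4) and $E[\psi^v\mid X]=0$, this function has two properties:

(A) it vanishes on edges whose judge is outside $\mathcal Z_y$;

(B) in each cell it either vanishes identically or takes both signs.

The choice of $\eta^v$ need not be continuous, so we average. Let $N_v$ be the set of $w\in\Sigma$ such that $\psi^w$ has the sign of $\psi^v$ on every edge where $\psi^v\ne0$. This is an open neighborhood of $v$. Take a finite subcover $N_{v_1},\dots,N_{v_s}$ and a subordinate continuous partition of unity $\theta_1,\dots,\theta_s$. Define

$$\tilde\alpha^v=\sum_i\theta_i(v)\alpha^{v_i},\qquad\tilde\gamma^v=\sum_i\theta_i(v)\gamma^{v_i},\qquad\tilde\eta^v(z,x)=\tilde\alpha^v(z)-\tilde\gamma^v(x).$$

If $\theta_i(v)>0$, then $\eta^{v_i}$ has the sign of $\psi^v$ wherever it is nonzero. No cancellation therefore occurs in $\tilde\eta^v$, which inherits (A) and (B). By (5), no $\eta^{v_i}(\cdot,y)$ vanishes identically. Hence

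$$\langle\psi^v(\cdot,y),\tilde\eta^v(\cdot,y)\rangle>0.\tag{6}$$

*Step 3: Every direction is attained.* Let $h(v)$ be the projection on $V$ of $\tilde\alpha^v$ restricted to $\mathcal Z_y$. It is continuous in $v$. By (5) and (6), both $v$ and $h(v)$ have positive inner product with $\psi^v(\cdot,y)\in V$. The segment between them thus avoids zero, and the radial projection of $h$ onto $\Sigma$ is homotopic to the identity.

A self-map of a sphere that misses a point is homotopic to a constant, and the identity is not. So the radial projection of $h$ is onto. In particular, there are $v\in\Sigma$ and a number $\mu$ with

$$\tilde\alpha^v(a)>\mu,\qquad\tilde\alpha^v(z)=\mu\quad\text{for all }z\in\mathcal Z_y\setminus\{a\}.\tag{7}$$

*Step 4: The contradiction.* Fix this $v$. By (3) and (A), the thresholds $\tilde\gamma^v(x_1),\dots,\tilde\gamma^v(x_r)$ share a value $g$. In cell $x_r$, the function $\tilde\eta^v$ takes the value $\mu-g$ and no other value except possibly zero. So (B) gives $g=\mu$. In cell $x_1$ it is then positive at $a$ and zero at every other judge, which contradicts (B).

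***(iii) implies (ii).*** For positive edge weights $q$, put $\lambda=q/p$. Let $R_Z$, $R_X$ and $R_{ZX}$ be the orthogonal projections in $L^2(q)$ on functions of $z$, functions of $x$, and sums of the two. Then $R=R_{ZX}-R_X$ is an orthogonal projection that annihilates functions of $x$. Weighted 2SLS uses the instrument $\psi=\lambda\,R\pi$.

Define a kernel $J$ on pairs of edges by

$$\big((R_{ZX}-R_Z-R_X)\phi\big)(e)=\sum_fJ(e,f)\,q(f)\,\phi(f).$$

If $e$ and $f$ have different judges, then $J(e,f)$ is also the kernel of $R$.

*Step 5: $J\le0$ implies convexity.* By (1), the treated sets $S=\{z:D_z=1\}$ of any two individuals are nested, even across cells. Let $\mathbf 1_{S,x}$ be the indicator of the edges $(z,x)$ with $z\in S$. An individual with treated set $S$ in cell $x$ has weight

$$\omega=\langle\mathbf 1_{S,x},R\pi\rangle_q\,/\,P(X=x).$$

The function $\pi$ is a nonnegative combination of indicators $\mathbf 1_{T,x'}$ of treated sets. If $S\subseteq T$, then

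$$\langle\mathbf 1_{S,x},R\mathbf 1_{T,x'}\rangle_q=-\langle\mathbf 1_{S,x},R\mathbf 1_{T^c,x'}\rangle_q\ge0,$$

because $S$ and $T^c$ are disjoint and $J\le0$. The case $T\subseteq S$ is symmetric. Thus $\omega\ge0$.

Moreover, $E[\omega]=\|R\pi\|_q^2$. The number $\langle m,R\pi\rangle_q=\langle m-R_Xm,\pi\rangle_q$ is a positively weighted sum of within-cell covariances of $m$ and $\pi$. Each is nonnegative by (1), and one is positive by Assumption 3. So $R\pi\ne0$ and $E[\omega]>0$.

*Step 6: Construction of $q$.* The kernel $J$ vanishes across components of $G$, so assume $G$ is connected. A rotation is an induced cycle of length at least six. A handover is an induced domino, that is, a six-cycle with one chord.

We use the bipartite case of the characterization of distance-hereditary graphs by Bandelt and Mulder (1986). It states that a connected bipartite graph with at least one edge and neither of these induced subgraphs can be built from a single edge by repeating two operations:

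- attaching a new vertex to one existing vertex;
- adding a new vertex with the same neighbors as an existing one.

We choose weights along this construction so that

$$J\le0,\quad\text{and }J(e,f)<0\text{ whenever }e\text{ and }f\text{ share an endpoint (including }e=f).\tag{8}$$

For a single edge, $J(e,e)=-1/q(e)$. Since $J$ and (8) treat judges and cells symmetrically, it suffices to consider adding a judge.

First, attach a new judge to cell $x$ by an edge $e$ of weight $\varepsilon$. Let $q_x$ be the previous total weight of that cell. The ranges of $R_{ZX}$ and $R_Z$ each become the orthogonal sum of the old range, extended by zero, and the span of the indicator of $e$. These additions cancel in $J$. The kernel of $R_X$ within cell $x$ changes from $1/q_x$ to $1/(q_x+\varepsilon)$.

Hence $J(e,f)=-1/(q_x+\varepsilon)$ for every edge $f$ at $x$, and $J(e,f)=0$ for other $f$. For two old edges at $x$, $J$ rises by $1/q_x-1/(q_x+\varepsilon)$. Nothing else changes. The entries that rise were strictly negative, so (8) holds for small $\varepsilon$.

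Second, duplicate a judge $z$ into $z_1$ and $z_2$, giving each half the weight of every edge at $z$. Functions on the old edges lift isometrically to the new ones, and $\mathbf 1\{Z=z_1\}-\mathbf 1\{Z=z_2\}$ is orthogonal to all lifts. The ranges of $R_{ZX}$ and $R_Z$ each consist of the lifted old range plus the span of this function. The range of $R_X$ is the lifted old range. So the new $J$ is the lift of the old one. Edges that share an endpoint come from edges that share an endpoint, and (8) is preserved. ∎

## 3 Implications

Two benchmarks show what separability contributes. The first allows the direction of monotonicity to vary across cells. The second asks the score to recover the index itself.

**Corollary 1** (The Role of Separability).

*(i) Suppose Assumption 2 is imposed only within each cell, with a direction that may depend on the cell. Then a continuous, separable and convex rule exists if and only if $G$ is a forest.*

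*(ii) Under Assumptions 1–3, there is a continuous map $\pi\mapsto m^\pi$ on $\Pi$ such that $\pi(a,x)>\pi(c,x)$ implies $m^\pi(a)>m^\pi(c)$ if and only if $G$ becomes a forest when cells with identical panels are merged.*

On a forest the additive first stage is already saturated. Part (i) therefore says that, without global monotonicity, no actual pooling of this kind is possible. Part (ii) shows that convex weights are attainable on strictly more supports than a correct ranking. For the two panels $\{a,c\}$ and $\{a,b,c\}$, no continuous score always ranks the judges correctly, yet weighted 2SLS is convex.

**Proof of Corollary 1.** (i) On a forest, every function on the edges is additive. So 2SLS uses $\psi=\pi-E[\pi\mid X]$, and $E[\omega]=E[\psi^2]>0$. Each $\omega$ is a within-cell covariance of two similarly ordered functions, and is nonnegative.

Conversely, let a cycle pass through a cell $y$ with neighbors $a$ and $c$. Adding individuals treated by $b$ alone, or by everyone except $b$, is now allowed at every edge $(b,x)$ with $x\ne y$. By Steps 1 and 2, $\tilde\eta^v$ vanishes outside cell $y$. Following the cycle gives $\tilde\alpha^v(a)=\tilde\alpha^v(c)$ for every $v$, contradicting (7).

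(ii) If the merged graph is a forest, average $\pi$ over cells with identical panels. Write the average as $m^\pi(z)-\gamma(x)$, normalizing one judge per component to zero. This map is linear. By Assumption 2, a strict gap in one cell survives the averaging.

Conversely, take a cycle in the merged graph and a cell $y$ on it whose panel has the fewest judges. If $b\in\mathcal Z_x\setminus\mathcal Z_y$, the two perturbations of Step 1 and continuity give $m^{\pi^v}(b)=m^{\pi^v}(z)$ for all $z\in\mathcal Z_x$. Every other panel on the cycle contains such a $b$. The two neighbors $a,c$ of $y$ therefore receive the same score, even when $v(a)>v(c)$. ∎

One might hope to avoid Theorem 1 by using a discontinuous algorithm, such as ranking the judges. Sampling error prevents this, and we can measure the cost.

Fix weights $\lambda>0$ and put $q=\lambda p$. A training sample contains $n$ independent treatment decisions for each edge. A *learned score* is any function $\hat\alpha$ of this sample with values in $[-1,1]^{\mathcal Z}$. Let $\hat\gamma(x)$ be its $q$-weighted mean in cell $x$, and let $\alpha=E[\hat\alpha]$ and $\gamma=E[\hat\gamma]$. When the score is applied to independent data, the expected moments are those of the instrument $\psi=\lambda\eta$, where $\eta(z,x)=\alpha(z)-\gamma(x)$.

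Over the models in which some within-cell propensity gap is at least $\frac14$, define the guaranteed first stage and the worst-case negative weight by

$$\kappa=\inf E[\omega],\qquad\nu=\sup E[\max(-\omega,0)].$$

Below, $c$ and $C$ are positive constants depending only on $p$ and $\lambda$.

**Corollary 2** (Learned Scores).

*(i) If the support is $\gamma$-acyclic, there are weights $\lambda$ such that, for every $n$, some learned score has $\kappa\ge c$ and $\nu=0$.*

*(ii) Otherwise, for any $\lambda$ and $n$, every learned score with $\kappa>0$ has $\nu\ge c\kappa^2/\sqrt n$. For all large $n$, some learned score has $\kappa\ge c$ and $\nu\le C/\sqrt n$.*

The unavoidable negative weight therefore disappears with large cells. It remains when cells are small, which is the case that motivates pooling.

**Proof of Corollary 2.** Let $\hat\pi$ be the sample frequencies. Let $\bar\Pi$ be the compact set of $[0,1]$-valued arrays that are nondecreasing in every cell along some common ordering of the judges.

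(i) Use the weights of Step 6. The fitted judge effects, under a linear normalization, are linear in $\hat\pi$. They are thus unbiased, and a fixed rescaling puts them in $[-1,1]$. Step 5 gives $\nu=0$. Its covariance argument also shows that $\|R\pi\|_q^2>0$ on the compact subset of $\bar\Pi$ with a gap of at least $\frac14$. Hence $\kappa\ge c$.

(ii) *Lower bound.* Take the configuration (3). Let $u_1$ and $u_r$ be $q(\cdot,x_1)$ and $q(\cdot,x_r)$ restricted to $\mathcal Z_y$ and normalized to sum to one, with $q=0$ off the support. Then $u=u_1-u_r$ sums to zero and $u(a)>0$. Put $v=t\,u/q(\cdot,y)$, with $t>0$ chosen so that $\max v-\min v=\frac14$. At $\pi^v$,

$$\kappa\le E[\omega]=t\sum_zu(z)\alpha(z).$$

Let $\delta\le2$ be the largest value of $|\eta(b,x)|$ over edges with $b\notin\mathcal Z_y$. By (3), $|\gamma(x_1)-\gamma(x_r)|\le2r\delta$. Since $\eta$ has $q$-mean zero in each cell, $|\sum_zu_i(z)\alpha(z)-\gamma(x_i)|\le C\delta$ for $i=1,r$. Therefore $\delta\ge c\kappa$.

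At an edge $(b,x)$ attaining $\delta$, apply the first perturbation of Step 1 if $\eta(b,x)<0$ and the second otherwise, with $\varepsilon=\delta/(12\sqrt n)$. The Kullback–Leibler divergence of the new training distribution from the old is at most $4n\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt{2n}$.

Since $\eta(b,x)$ is the mean of a statistic in $[-2,2]$, it changes by at most $4\varepsilon\sqrt{2n}<\delta/2$. The new compliers thus have negative weight, and

$$\nu\ge q(b,x)\,\varepsilon\,\delta/2\ge c\kappa^2/\sqrt n.$$

*Upper bound.* Let $\check\pi$ be a point of $\bar\Pi$ nearest to $\hat\pi$ in the maximum norm. Let $\hat\alpha(z)$ be the rank of $z$ in an ordering compatible with $\check\pi$, divided by $|\mathcal Z|$. Put $\Delta=\|\hat\pi-\pi\|_\infty$, so that $\|\check\pi-\pi\|_\infty\le2\Delta$ and $E[\Delta]\le C/\sqrt n$. Given the training sample, an individual in cell $x$ has weight

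$$\sum_{\{a,b\}\subseteq\mathcal Z_x}\frac{q(a,x)q(b,x)}{P(X=x)\sum_zq(z,x)}\,(\hat\alpha(a)-\hat\alpha(b))(D_a-D_b).$$

A term can be negative only if the pair is misranked. In that case

$$E[|D_a-D_b|\mid X=x]=|\pi(a,x)-\pi(b,x)|\le4\Delta.$$

Averaging and applying Jensen's inequality gives $\nu\le C/\sqrt n$. A pair with a gap of at least $\frac14$ is ranked correctly when $\Delta<\frac1{16}$, and then contributes at least $c$ to the first stage. By Markov's inequality, $\kappa\ge c-C/\sqrt n$. ∎

When the support is not $\gamma$-acyclic, information can still be shared across cells if the single score is given up. The pairwise decomposition of leniency estimands (see Goldsmith-Pinkham, Hull and Kolesár, 2026) suggests how. For judges $a,b$ who share a cell, let $d_{ab}$ be the average of $\pi(a,x)-\pi(b,x)$ over their common cells, with any fixed positive weights. Define

$$\psi(z,x)=\sum_{b\in\mathcal Z_x}p(b\mid x)\,d_{zb}.$$

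Then (2) gives

$$\omega=\sum_{\{a,b\}\subseteq\mathcal Z_X}p(a\mid X)\,p(b\mid X)\,d_{ab}(D_a-D_b).$$

By (1), both $d_{ab}$ and $D_a-D_b$ have the weak sign of $m(a)-m(b)$. So $\omega\ge0$, and $E[\omega]>0$ by Assumption 3. This linear rule is convex on every support, and it coincides with 2SLS when $\pi$ is additive.

## 4 Ordered Treatment Levels

Now let $D_z\in\{1,\dots,K\}$, with potential outcomes $Y_1,\dots,Y_K$. Assumptions 1 and 2 keep their form. Put $\pi(z,x)=E[D\mid Z=z,X=x]$, and replace $0<\pi<1$ in Assumption 3 by $1<\pi<K$. A rule may now depend on the whole distribution of $D$ given $(Z,X)$, and continuity refers to that distribution. As in Angrist and Imbens (1995), the estimand is

$$\frac{\sum_{k<K}E[\omega_k(Y_{k+1}-Y_k)]}{\sum_{k<K}E[\omega_k]},\qquad\omega_k=\sum_{z\in\mathcal Z_X}p(z\mid X)\,\psi(z,X)\,\mathbf 1\{D_z>k\}.$$

Convexity means that, in every model, the denominator is nonzero and each $\omega_k$ divided by it is nonnegative.

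**Corollary 3** (Ordered Treatment Levels). *With these definitions, Theorem 1 holds for every $K\ge2$, with the same weights $\lambda$.*

**Proof of Corollary 3.** As before, (ii) implies (i). Restricting a rule to models that use only levels 1 and 2 gives a rule for a binary treatment, so (i) implies (iii).

For (iii) implies (ii), Assumption 2 makes $D_z$ almost surely a nondecreasing function of $m(z)=E[D_z]$. The sets $\{z:D_z>k\}$ are therefore nested across individuals, cells and levels. The function $\pi-1$ is a nonnegative combination of their cell-specific indicators. Step 5 then applies to each $\omega_k$ and to the denominator, and Step 6 is unchanged. ∎

## 5 Conclusion

A covariate-free index in the selection equation does not by itself justify a covariate-free score in the first stage. With finite supports, a continuous separable rule can guarantee a nonzero first stage and convex weights exactly when there is no handover and no rotation. This can be checked from the roster of judges, before any decision or outcome is observed.

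Our weights may be very uneven, and we make no claim about their efficiency. Finding the most precise convex weighting on a $\gamma$-acyclic support is a question for future work.

## References

Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association*, 90:431–442.

Bandelt, H.-J. and Mulder, H. M. (1986). Distance-hereditary graphs. *Journal of Combinatorial Theory, Series B*, 41:182–208.

Blandhol, C., Bonney, J., Mogstad, M., and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Chen, Y.-C. and Xie, H. (2020). Global representation of the conditional LATE model: A separability result. arXiv preprint.

Chichilnisky, G. (1980). Social choice and the topology of spaces of preferences. *Advances in Mathematics*, 37:165–176.

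Chow, C. P. and Kasahara, H. (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

Fagin, R. (1983). Degrees of acyclicity for hypergraphs and relational database schemes. *Journal of the ACM*, 30:514–550.

Frandsen, B., Lefgren, L., and Leslie, E. (2023). Judging judge fixed effects. *American Economic Review*, 113:253–277.

Goldsmith-Pinkham, P., Hull, P., and Kolesár, M. (2026). Leniency designs: An operator's manual. arXiv:2511.03572.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475.

Słoczyński, T. (2021). When should we (not) interpret linear IV estimands as LATE? IZA Discussion Paper 14349.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70:331–341.

Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
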